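# Q-Convergence of Exact and Inexact Newton-Type Methods for Inverse Singular Value Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu's Newton-type method for the inverse singular value problem and its inexact version by Bai and Xu converge locally with root orders $2$ and $\beta\in(1,2]$, provided that the prescribed singular values are positive and distinct and the Jacobian at the solution is nonsingular. Under the same assumptions we prove that Chu's method converges Q-quadratically, which answers a question of Bai, Morini and Xu. We also prove that the inexact method has Q-order at least $\beta$ if its residuals satisfy one linear inequality, which a cheap correction enforces. Without any restriction on the residuals, even Q-linear convergence can fail. The estimates are explicit. They extend to multiple and zero singular values when the initial Jacobian is nonsingular and the initial error is small relative to its conditioning.

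**Keywords.** Inverse problem, singular value, inexact Newton method, Cayley transform, quotient-convergence rate

**AMS subject classifications.** 15A29, 15A18, 65F15, 65F18

## 1 Introduction

Given real $m\times n$ matrices $A_0,\dots,A_n$ with $m\ge n$, consider the affine family
$$A(\mathbf c)=A_0+\sum_{j=1}^n c_jA_j,\qquad \mathbf c\in\mathbb R^n. \tag{1}$$
The inverse singular value problem (ISVP) asks for a vector $\mathbf c^*$ such that $A(\mathbf c^*)$ has prescribed singular values $\sigma_1^*\ge\dots\ge\sigma_n^*\ge0$. We say that the *standard assumptions* hold at a solution $\mathbf c^*$ if the $\sigma_i^*$ are positive and distinct and the Jacobian $J(\mathbf c^*)$ of the singular values of $A(\mathbf c)$ is nonsingular.

Under these assumptions Newton's method is locally Q-quadratic, but it needs a singular value decomposition (SVD) at every step. Chu's method [5], modelled on Method III of Friedland, Nocedal and Overton [7] for inverse eigenvalue problems, updates approximate singular vectors by Cayley transforms instead. The iterate $\mathbf c^k$ is then only a part of the state of the method. The usual estimates bound the error of $\mathbf c^{k+1}$ by the squared error of the current singular vectors, and they do not exclude that these vectors are far less accurate than $\mathbf c^k$. Chan, Bai and Morini [4] cautioned that quadratic convergence may fail in the quotient sense. Bai, Morini and Xu [2] gave a detailed proof of R-quadratic convergence for Chu's method and left Q-quadratic convergence open. Bai and Xu [3, Theorems 4.10 and 4.12] then proved R-order at least $\beta$ for an inexact version, following the inexact Cayley transform method of [1].

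Later work includes an Ulm-like method [14], methods for multiple singular values [13], and two-step methods [6, 9], the algorithm of [6] being R-cubic. As far as we know, the rates proved for $\{\mathbf c^k\}$ in this family of methods are all root rates. The recent global algorithm of Yu, Wang, Shen and Li [16, Theorem 2.3] has a quotient rate for the triple formed by $\mathbf c^k$ and the two matrices of singular vectors, but again only a root rate for $\mathbf c^k$.

In this paper we prove quotient rates for $\mathbf c^k$ itself. Let $e_k=\|A(\mathbf c^k)-A(\mathbf c^*)\|_F$, let $\mathbf r^k$ be the residual of the $k$th Jacobian equation, and put $\mathbf w=(n,n-1,\dots,1)^T$. Under the standard assumptions, and for initial guesses close enough to $\mathbf c^*$, we obtain the following.

1. Chu's method, with no modification, satisfies $e_{k+1}\le Ce_k^2$ (Theorem 4.11). The same holds for Method III of [7] with distinct eigenvalues and a nonsingular Jacobian.
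2. The method of Bai and Xu always satisfies $e_{k+1}\le C\max\{e_k,e_{k-1}^2\}^\beta$, which implies their theorem (Theorem 4.10). It satisfies $e_{k+1}\le Ce_k^\beta$ if $\mathbf w^T\mathbf r^k\ge0$ for all $k$ (Theorem 4.11). For $\beta<2$, Q-order $\beta$ also holds if the residuals stay comparable to the tolerance, and almost surely if they are uniformly random (Theorem 4.12).
3. Some restriction on the residuals is necessary. For $\beta<2$, every problem that is not simultaneously diagonalizable has admissible runs that are not even Q-linear (Theorem 5.1). This can also happen for $\beta=2$ (Example 5.2).
4. A variant that uses each Jacobian for $d$ steps has Q-order at least $d+1$ per Jacobian (Theorem 4.13). For $d=2$ it is Q-cubic.

The positive results are proved for arbitrary multiplicities, under explicit conditions on the initial guess and the initial Jacobian. For Chu's method, the convergence radius and the constant $C$ depend optimally on the singular value gap and on the condition number.

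The main idea is to bound the error of $\mathbf c^{k+1}$ from *below*. By a quantitative form of Ky Fan's inequality, the second-order error terms cannot cancel in the direction $\mathbf w$. Hence $\mathbf c^{k+1}$ cannot be accurate unless the next singular vectors are accurate too.

Section 2 recalls Chu's method, and Section 3 describes the inexact method and the correction. Section 4 contains the convergence analysis. Section 5 treats sharpness, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Let $\boldsymbol\sigma^*=(\sigma_1^*,\dots,\sigma_n^*)^T$ and $\Sigma_*=\operatorname{diag}(\boldsymbol\sigma^*)\in\mathbb R^{m\times n}$. For $W\in\mathbb R^{m\times n}$, let $\operatorname{dg}(W)\in\mathbb R^n$ be its diagonal. Put $L(\mathbf v)=\sum_jv_jA_j$ and $\|\mathbf v\|_A=\|L(\mathbf v)\|_F$. We assume $\sigma_1^*>0$, set $\sigma_{n+1}^*=0$, and let $g$ be the smallest *positive* number among the differences $\sigma_i^*-\sigma_{i+1}^*$, $1\le i\le n$. Note that $1\le\|\mathbf w\|^2\le n^3$.

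## 2 The Newton-type Method

Chu's method keeps a matrix $Y_k=U_k\Sigma_*V_k^T$ with $U_k$ and $V_k$ orthogonal. Define $J_k\in\mathbb R^{n\times n}$ and $\mathbf a^k\in\mathbb R^n$ by
$$J_k\mathbf v=\operatorname{dg}(U_k^TL(\mathbf v)V_k),\qquad \mathbf a^k=\operatorname{dg}(U_k^TA_0V_k).$$
The new iterate solves the Jacobian equation
$$J_k\mathbf c^{k+1}=\boldsymbol\sigma^*-\mathbf a^k. \tag{2}$$
From $W=W_k=U_k^TA(\mathbf c^{k+1})V_k$ one forms skew-symmetric matrices $H=H_k\in\mathbb R^{m\times m}$ and $K=K_k\in\mathbb R^{n\times n}$ as follows:
$$
\begin{aligned}
&H_{ij}=\frac{\sigma_i^*W_{ji}+\sigma_j^*W_{ij}}{(\sigma_j^*)^2-(\sigma_i^*)^2},\quad K_{ij}=\frac{\sigma_i^*W_{ij}+\sigma_j^*W_{ji}}{(\sigma_j^*)^2-(\sigma_i^*)^2}&&(i,j\le n,\ \sigma_i^*\ne\sigma_j^*),\\
&H_{ij}=-K_{ij}=\frac{W_{ij}-W_{ji}}{4\sigma_i^*}&&(i,j\le n,\ \sigma_i^*=\sigma_j^*>0),\\
&H_{ij}=-H_{ji}=\frac{W_{ij}}{\sigma_j^*}&&(j\le n<i,\ \sigma_j^*>0).
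\end{aligned}\tag{3}
$$
All other entries are zero. For positive and distinct singular values these are the formulas of [3, 5], and $H\Sigma_*-\Sigma_*K$ is then the off-diagonal part of $W$. For repeated values other choices are possible (see [16]), and we analyse only (3). The singular vectors are updated by
$$(I+\tfrac12H_k)U_{k+1}^T=(I-\tfrac12H_k)U_k^T,\qquad (I+\tfrac12K_k)V_{k+1}^T=(I-\tfrac12K_k)V_k^T. \tag{4}$$

**Algorithm I (the Newton-type method).**

1. Given $\mathbf c^0$, take $U_0,V_0$ from an SVD of $A(\mathbf c^0)$, with the singular values in decreasing order.
2. For $k=0,1,\dots$, solve (2), form $H_k,K_k$ by (3), and compute $U_{k+1},V_{k+1}$ by (4).

## 3 The Inexact Newton-type Method

Put $\boldsymbol\sigma^k=\operatorname{dg}(U_k^TA(\mathbf c^k)V_k)$ and $\rho_k=\|\boldsymbol\sigma^k-\boldsymbol\sigma^*\|$. Fix $\beta\in(1,2]$ and $\eta\ge0$.

**Algorithm II (the inexact Newton-type method).** Proceed as in Algorithm I, but accept any $\mathbf c^{k+1}$ whose residual
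$$\mathbf r^k=J_k\mathbf c^{k+1}+\mathbf a^k-\boldsymbol\sigma^* \tag{5}$$
satisfies
$$\|\mathbf r^k\|\le\eta\rho_k^\beta. \tag{6}$$

We call such residuals *admissible*. The method of [3] has $\eta=\|\boldsymbol\sigma^*\|^{-\beta}$, and Algorithm I has $\eta=0$.

The inequality $\mathbf w^T\mathbf r^k\ge0$ can be enforced by the following optional step.

**Correction.** Before the iteration, compute a vector $\mathbf y$ with $\|J_0\mathbf y-\mathbf w\|\le\|\mathbf w\|/5$. If the inner solver returns $\tilde{\mathbf c}$ with residual $\tilde{\mathbf r}$ at step $k$, take
$$\mathbf c^{k+1}=\tilde{\mathbf c}+\frac{\max\{0,-\mathbf w^T\tilde{\mathbf r}\}}{\mathbf w^TJ_k\mathbf y}\,\mathbf y. \tag{7}$$

**Remark 3.1.** The correction costs one rough linear solve in total and one product with $J_k$ per step. That product takes $O(n^2)$ operations if $J_k$ has been formed, and $O(mn^2)$ operations otherwise.

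**Remark 3.2.** Suppose that $m=n$, that all $A_j$ are symmetric, and that distinct eigenvalues $\lambda_i^*$ are prescribed. Add a multiple of $I$ to $A_0$, and shift the $\lambda_i^*$ accordingly, so that $A(\mathbf c^0)$ and $A(\mathbf c^*)$ are positive definite. Take $U_0=V_0$. Then $U_k=V_k$ for all $k$, and (3) reduces to $H_{ij}=K_{ij}=W_{ij}/(\lambda_j^*-\lambda_i^*)$ for $i\neq j$. Algorithm I becomes Method III of [7], and Algorithm II becomes an inexact Cayley transform method as in [1]. The results below therefore apply to these methods.

## 4 Convergence Analysis

Fix a solution $\mathbf c^*$ and an SVD $A(\mathbf c^*)=U_*\Sigma_*V_*^T$. Put
$$e_k=\|\mathbf c^k-\mathbf c^*\|_A,\qquad Z_k=U_k^TA(\mathbf c^*)V_k,\qquad \mathbf s^k=\boldsymbol\sigma^*-\operatorname{dg}(Z_k).$$
The definitions give
$$\boldsymbol\sigma^k-\boldsymbol\sigma^*=J_k(\mathbf c^k-\mathbf c^*)-\mathbf s^k,\qquad \mathbf r^k+\mathbf s^k=J_k(\mathbf c^{k+1}-\mathbf c^*). \tag{8}$$
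Since $\|J_k\mathbf v\|\le\|\mathbf v\|_A$, it follows that
$$\rho_k\le e_k+\|\mathbf s^k\|,\qquad \|\mathbf r^k+\mathbf s^k\|\le e_{k+1}. \tag{9}$$

We use two conditions:

i) $J_0$ is nonsingular, and $\kappa$ is a number such that $\|\mathbf v\|_A\le\kappa\|J_0\mathbf v\|$ for all $\mathbf v$.

ii) $e_0\le g/(100\kappa)$.

Condition i) implies that $\kappa\ge1$ and that $\|\cdot\|_A$ is a norm. Under the standard assumptions, $J_0=J(\mathbf c^0)$ depends continuously on $\mathbf c^0$ near $\mathbf c^*$. In that case i) and ii) hold, with a single $\kappa$, for all $\mathbf c^0$ in a neighbourhood of $\mathbf c^*$. For multiple or zero singular values they are conditions on the chosen initial guess.

### 4.1 Preliminary Lemmas

**Lemma 4.1** (Mirsky [10]). *For $B,B'\in\mathbb R^{m\times n}$, the Euclidean distance between the vectors of decreasingly ordered singular values of $B$ and $B'$ is at most $\|B-B'\|_F$.*

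For $W\in\mathbb R^{m\times n}$ write
$$\widehat W=\begin{bmatrix}0&W\\W^T&0\end{bmatrix},\qquad \Lambda=\widehat{\Sigma_*}.$$
Let $\mathbf e_i$ denote the coordinate vectors. The matrix $\Lambda$ has the orthonormal eigenvectors $\mathbf z_i^\pm=(\mathbf e_i;\pm\mathbf e_i)/\sqrt2$ for $i\le n$, with eigenvalues $\pm\sigma_i^*$, and $(\mathbf e_i;0)$ for $n<i\le m$, with eigenvalue $0$. Enumerate them as $\mathbf z_p$, with eigenvalues $\lambda_p$. For matrices of order $m+n$, entries and blocks always refer to this basis, so that $M_{pq}=\mathbf z_p^TM\mathbf z_q$.

Each number $\delta_{pq}=|\lambda_p-\lambda_q|/g$ is either $0$ or at least $1$. Let $M^{\rm o}$ be obtained from $M$ by setting to zero the entries with $\delta_{pq}=0$. Define
$$\mathcal S(M)_{pq}=\begin{cases}M_{pq}/(\lambda_q-\lambda_p),&\delta_{pq}>0,\\0,&\delta_{pq}=0,\end{cases}\qquad\quad |M|_g^2=\sum_{p,q}\delta_{pq}M_{pq}^2 .$$
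The seminorm $|\cdot|_g$ is a matrix analogue of the $H^{1/2}$ seminorm. It vanishes on the matrices that commute with $\Lambda$.

**Lemma 4.2.** *The matrices in (3) satisfy $\operatorname{diag}(H,K)=\mathcal S(\widehat W)$.*

**Proof:** Let $i,j\le n$ and $a,b\in\{\pm1\}$. The $(\mathbf z_i^a,\mathbf z_j^b)$ entries of $\widehat W$ and $\operatorname{diag}(H,K)$ are $(bW_{ij}+aW_{ji})/2$ and $(H_{ij}+abK_{ij})/2$. By (3),
$$H_{ij}+abK_{ij}=\frac{bW_{ij}+aW_{ji}}{b\sigma_j^*-a\sigma_i^*}$$
when the denominator is nonzero, and the left side is zero otherwise. For $j\le n<i$, the $((\mathbf e_i;0),\mathbf z_j^b)$ entries are $bW_{ij}/\sqrt2$ and $H_{ij}/\sqrt2$, and the last line of (3) gives the claim. For $i,j>n$ both sides vanish. The remaining entries follow by skew-symmetry. □

Let $P_t$ be the spectral projector of $\Lambda$ for the eigenvalues greater than $t$. Entry by entry, we have
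$$g|M|_g^2=\int_{-\infty}^{\infty}\|P_tM-MP_t\|_F^2\,dt. \tag{10}$$

**Lemma 4.3.** *For matrices $M,N$ of order $m+n$:*

(a) $\|M^{\rm o}\|_F\le|M|_g\le\|M\Lambda-\Lambda M\|_F/g$ *and* $|\mathcal S(M)|_g\le\|M\|_F/g$;

(b) $|MN|_g\le\|M\||N|_g+|M|_g\|N\|$, *and* $|M^{-1}|_g\le\|M^{-1}\|^2|M|_g$ *if $M$ is invertible*;

(c) $|MB|_g=|M|_g$ *if $B$ is orthogonal and commutes with $\Lambda$.*

**Proof:** Part (a) follows from $1\le\delta_{pq}\le\delta_{pq}^2$ for nonzero $\delta_{pq}$. Parts (b) and (c) follow from (10) and the commutator identities $[P_t,MN]=M[P_t,N]+[P_t,M]N$ and $[P_t,M^{-1}]=-M^{-1}[P_t,M]M^{-1}$. □

We measure the error of the singular vectors by
$$x_k=|Q_k|_g,\qquad Q_k=\operatorname{diag}(U_k^TU_*,\,V_k^TV_*).$$
Note that $\widehat{Z_k}=Q_k\Lambda Q_k^T$. In particular, $x_k=0$ if and only if $Y_k=A(\mathbf c^*)$.

The next lemma is the source of our lower bound. Its inequality (11) is Ky Fan's inequality with a gap term, which is known in subspace estimation as the curvature lemma [15]. Partial sums of singular values were used for the ISVP, for a different purpose, by Ma and Bai [8].

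**Lemma 4.4.** *For any orthogonal $U_k$ and $V_k$,*
$$2\|\mathbf s^k\|\le g\,x_k^2\le4\,\mathbf w^T\mathbf s^k .$$

**Proof:** We drop the index $k$. The rows of $Q$ are unit vectors, so
$$\lambda_p-\widehat Z_{pp}=\sum_q(\lambda_p-\lambda_q)Q_{pq}^2.$$
For $\mathbf z_p=\mathbf z_i^\pm$ the left side equals $\pm s_i$. Summing absolute values gives $2\sum_i|s_i|\le gx^2$, and hence the first inequality.

Fix $h\in\{1,\dots,n\}$, and let $\mathcal I$ be the set of indices of $\mathbf z_1^+,\dots,\mathbf z_h^+$. The numbers $\omega_q=\sum_{p\in\mathcal I}Q_{pq}^2$ lie in $[0,1]$ and sum to $h$. Put
$$\mu_h=\sum_{q\notin\mathcal I}\omega_q=\sum_{q\in\mathcal I}(1-\omega_q).$$
We have $\lambda_q\ge\sigma_h^*$ for $q\in\mathcal I$ and $\lambda_q\le\sigma_{h+1}^*$ otherwise. Therefore
$$\sum_{i\le h}s_i=\sum_{q\in\mathcal I}\lambda_q(1-\omega_q)-\sum_{q\notin\mathcal I}\lambda_q\omega_q\ge(\sigma_h^*-\sigma_{h+1}^*)\mu_h. \tag{11}$$

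For $\sigma_{h+1}^*<t<\sigma_h^*$ we have $\|P_tQ-QP_t\|_F^2=2\mu_h$. The matrix $\operatorname{diag}(I_m,-I_n)$ commutes with $Q$. It conjugates $\Lambda$ into $-\Lambda$, and so it conjugates $P_t$ into $I-P_{-t}$ for almost all $t$. Thus the integrand in (10), for $M=Q$, is even almost everywhere. By (11),
$$gx^2=4\sum_{h=1}^n(\sigma_h^*-\sigma_{h+1}^*)\mu_h\le4\sum_{h=1}^n\sum_{i\le h}s_i=4\,\mathbf w^T\mathbf s. \qquad\square$$

We now estimate one Cayley step in the same seminorm.

**Lemma 4.5.** *Let $Q$ be orthogonal and $\Delta$ symmetric, with $x=|Q|_g\le0.1$ and $\xi=\|\Delta\|_F/g\le0.1$. Put*
$$S=\mathcal S(Q\Lambda Q^T+\Delta),\qquad Q_+=(I+\tfrac12S)^{-1}(I-\tfrac12S)Q.$$
*Then $\|S\|\le1.15x+\xi$ and $|Q_+|_g\le4x^2+1.3\,\xi$.*

**Proof:** Replacing $Q$ by $QB$, with $B$ as in Lemma 4.3(c), changes none of $x$, $S$ and $|Q_+|_g$. By the polar decomposition we may therefore assume that the diagonal blocks of $Q$ on the eigenspaces of $\Lambda$ are symmetric positive semidefinite. Their eigenvalues $\gamma_p$ lie in $[0,1]$.

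Write $X=Q-I=D+X^{\rm o}$, where $D$ is block diagonal. Since $Q$ is orthogonal,
$$\|D\|_F\le\sum_p(1-\gamma_p)\le\sum_p(1-\gamma_p^2)=\|Q^{\rm o}\|_F^2\le x^2.$$
Thus $|X|_g=x$ and $\|X\|_F^2\le x^2+x^4\le1.01x^2$.

We have $Q\Lambda Q^T=\Lambda+(X\Lambda-\Lambda X)(I+X^T)$ and $\mathcal S(X\Lambda-\Lambda X)=X^{\rm o}$. Hence
$$S=X^{\rm o}+T,\qquad T=F+\mathcal S(\Delta),\qquad F=\mathcal S\big((X\Lambda-\Lambda X)X^T\big).$$
If $\delta_{pq}\ge1$, then $\delta_{pl}\le\delta_{pq}+\delta_{ql}\le\delta_{pq}(1+\delta_{ql})$ for every $l$. By the Cauchy–Schwarz inequality,
$$\delta_{pq}F_{pq}^2\le\frac1{\delta_{pq}}\Big(\sum_l\delta_{pl}|X_{pl}||X_{ql}|\Big)^2\le\Big(\sum_l\delta_{pl}X_{pl}^2\Big)\Big(\sum_l(1+\delta_{ql})X_{ql}^2\Big).$$
Summing over $p$ and $q$ gives $|F|_g^2\le x^2(\|X\|_F^2+x^2)\le2.01x^4$. Since $T=T^{\rm o}$ and $S=S^{\rm o}$, Lemma 4.3(a) yields
$$\|T\|\le|T|_g\le1.5x^2+\xi,\qquad \|S\|\le|S|_g\le1.15x+\xi\le0.22.$$

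Next, $Q_+-I=RG$, where
$$R=(I+\tfrac12S)^{-1},\qquad G=X-S-\tfrac12SX=D-T-\tfrac12SX.$$
The matrix $S$ is skew-symmetric, so $\|R\|\le1$, and Lemma 4.3(b) gives $|R|_g\le0.11$. Using $|D|_g=0$ and $x|S|_g\le1.15x^2+0.1\xi$, we obtain
$$|G|_g\le|T|_g+1.005\,x|S|_g\le2.7x^2+1.11\xi,$$
$$\|G\|\le x^2+\|T\|+0.505\,x|S|_g\le3.1x^2+1.06\xi.$$
Consequently $|Q_+|_g\le|G|_g+0.11\|G\|\le4x^2+1.3\xi$. □

Put $S_k=\operatorname{diag}(H_k,K_k)$ and $\varepsilon_k=\max\{e_k,\,gx_k/3\}$. In the next three lemmas the vectors $\mathbf c^{k+1}$ may be produced in any way. The residuals are defined by (5), and $U_k,V_k$ are initialized and updated as in Algorithm I. We call step $k$ *stable* if
$$\|\mathbf r^k\|\le\rho_k/(8\kappa). \tag{12}$$

**Lemma 4.6.** *Assume i) and ii), and let steps $0,\dots,k-1$ be stable. Then $\varepsilon_0=e_0$ and, for $0\le l\le k$ and all $\mathbf v$,*
$$\varepsilon_k\le2^{l-k}\varepsilon_l,\qquad \|\mathbf s^k\|\le4.5\,\varepsilon_k^2/g,\qquad \rho_k\le2\varepsilon_k, \tag{13}$$
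$$\|(J_k-J_l)\mathbf v\|\le\frac{21\varepsilon_l}{g}\|\mathbf v\|_A,\qquad \|(J_k-J_0)\mathbf v\|\le\tfrac14\|J_0\mathbf v\|,\qquad \|\mathbf v\|_A\le2\kappa\|J_k\mathbf v\|. \tag{14}$$
*If step $k$ is also stable, then*
$$e_{k+1}\le2\kappa(\|\mathbf r^k\|+\|\mathbf s^k\|),\qquad gx_{k+1}\le4gx_k^2+2e_{k+1},\qquad \|S_k\|\le5.25\,\varepsilon_k/g. \tag{15}$$

**Proof:** Let $\Sigma_0=U_0^TA(\mathbf c^0)V_0$. Lemma 4.1 gives
$$\|Z_0-\Sigma_*\|_F\le\|Z_0-\Sigma_0\|_F+\|\Sigma_0-\Sigma_*\|_F\le2e_0.$$
By Lemma 4.3(a), $gx_0\le\|\widehat{Z_0}-\Lambda\|_F\le2\sqrt2\,e_0$. Hence $\varepsilon_0=e_0$.

Assume inductively that $\varepsilon_{j+1}\le\varepsilon_j/2$ and $\|S_j\|\le5.25\varepsilon_j/g$ for $j<k$. By (4),
$$U_{j+1}-U_j=U_jH_j(I-\tfrac12H_j)^{-1},$$
so $\|U_{j+1}-U_j\|\le\|S_j\|$. The same bound holds for $V_j$. Summing a geometric series gives
$$\|U_k-U_l\|+\|V_k-V_l\|\le21\varepsilon_l/g. \tag{16}$$
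This proves the first inequality in (14). The other two follow from it with $l=0$, by i) and ii).

Lemma 4.4 and ii) give $\|\mathbf s^k\|\le4.5\varepsilon_k^2/g\le0.045\varepsilon_k/\kappa$. Then $\rho_k\le1.045\varepsilon_k$ by (9), and (13) is proved.

Now let step $k$ be stable. By (8), (14) and (12),
$$e_{k+1}\le2\kappa(\|\mathbf r^k\|+\|\mathbf s^k\|)\le0.36\,\varepsilon_k.$$
We have $\widehat{W_k}=Q_k\Lambda Q_k^T+\Delta$ with $\Delta$ symmetric and $\|\Delta\|_F=\sqrt2\,e_{k+1}$. By Lemma 4.2 and (4), Lemma 4.5 applies with $S=S_k$ and $Q_+=Q_{k+1}$. Its hypotheses hold because $x_k\le0.03$ and $e_{k+1}\le g/100$. It gives the remaining inequalities in (15). Finally,
$$gx_{k+1}/3\le12\varepsilon_k^2/g+\tfrac23e_{k+1}\le0.36\,\varepsilon_k.$$
Thus $\varepsilon_{k+1}\le\varepsilon_k/2$, which completes the induction. □

The following lemma bounds the error of the whole state by the error of the parameters. Put
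$$\nu_k=\max\{0,-\mathbf w^T\mathbf r^k\}/\|\mathbf w\|,\qquad \nu_{-1}=0.$$

**Lemma 4.7.** *Assume i) and ii), and let steps $0,\dots,k$ be stable. Then*
$$\varepsilon_{k+1}\le6\|\mathbf w\|(e_{k+1}+\nu_k), \tag{17}$$
$$\varepsilon_{k+1}\le6\|\mathbf w\|\max\{e_{k+1},\|\mathbf s^k\|\}. \tag{18}$$
*Moreover, if $\varepsilon_k\le6\|\mathbf w\|e_k$ and $e_0\le g/(648n^3\kappa)$, then*
$$\|\mathbf s^k\|\le162n^3e_k^2/g,\qquad e_k/(4\kappa)\le\rho_k\le2e_k. \tag{19}$$
*The last assertion needs only the stability of steps $0,\dots,k-1$.*

**Proof:** By Lemma 4.4 and (9),
$$gx_k^2\le4\mathbf w^T(\mathbf r^k+\mathbf s^k)-4\mathbf w^T\mathbf r^k\le4\|\mathbf w\|(e_{k+1}+\nu_k).$$
Lemma 4.4 also gives $gx_k^2\le4\|\mathbf w\|\|\mathbf s^k\|$. Inserting these two bounds into the second inequality of (15) proves (17) and (18).

Under the further hypotheses, (13) gives $\|\mathbf s^k\|\le162n^3e_k^2/g\le e_k/(4\kappa)$. By (8) and (14),
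$$e_k/(2\kappa)-\|\mathbf s^k\|\le\rho_k\le e_k+\|\mathbf s^k\|,$$
and (19) follows. □

**Lemma 4.8.** *Assume i) and ii), and let steps $0,\dots,k-1$ be stable. Then the correction (7) is well defined at step $k$, and*
$$\mathbf w^T\mathbf r^k\ge0,\qquad \|\mathbf r^k\|\le\tfrac2{\sqrt3}\|\tilde{\mathbf r}\|.$$

**Proof:** Let $\mathbf u=J_k\mathbf y$. By (14),
$$\|\mathbf u-\mathbf w\|\le\big(\tfrac15+\tfrac14\cdot\tfrac65\big)\|\mathbf w\|=\tfrac12\|\mathbf w\|.$$
So the angle between $\mathbf u$ and $\mathbf w$ is at most $\pi/6$, and $\mathbf w^T\mathbf u>0$.

If $\mathbf w^T\tilde{\mathbf r}\ge0$, then $\mathbf r^k=\tilde{\mathbf r}$. Otherwise $\mathbf r^k$ is orthogonal to $\mathbf w$ and differs from $\tilde{\mathbf r}$ by a multiple of $\mathbf u$. Its component orthogonal to $\mathbf u$ then has norm at least $\frac{\sqrt3}2\|\mathbf r^k\|$, and this component is also that of $\tilde{\mathbf r}$. □

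### 4.2 Q-Convergence Rate of Algorithms I and II

**Definition 4.9.** A sequence $\mathbf c^k\to\mathbf c^*$ has *Q-order at least* $\alpha$ if there is a constant $C$ such that $\|\mathbf c^{k+1}-\mathbf c^*\|\le C\|\mathbf c^k-\mathbf c^*\|^\alpha$ for all large $k$.

This property does not depend on the norm. For $\alpha>1$ it implies R-order at least $\alpha$, and the converse is false [11, Chapter 9]. Below, $C$ denotes constants that depend only on $n,g,\kappa,\eta,\beta$.

**Theorem 4.10.** *Assume i), ii) and*
$$16\kappa\eta\,e_0^{\beta-1}\le1. \tag{20}$$
*Then, for any admissible residuals in Algorithm II, all $J_k$ are nonsingular, $e_k\le2^{-k}e_0$, and*
$$e_{k+1}\le8\kappa\eta\,e_k^\beta+\frac{405\,n^3\kappa}{g}(e_k+\nu_{k-1})^2,\qquad k\ge0. \tag{21}$$
*Furthermore,*
$$e_{k+1}\le C\max\{e_k,e_{k-1}^2\}^\beta,\qquad k\ge1. \tag{22}$$

**Proof:** If the steps before $k$ are stable, then $\rho_k\le2e_0$ by (13). So (6) and (20) imply that step $k$ is stable. Hence all steps are stable, and Lemma 4.6 gives the first two assertions.

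If $\|\mathbf s^k\|\le e_k$, then $\rho_k\le2e_k$ and $\|\mathbf r^k\|\le4\eta e_k^\beta$. Otherwise $\rho_k\le2\|\mathbf s^k\|$, and (12) gives $\|\mathbf r^k\|\le\|\mathbf s^k\|/4$. In both cases, (15) and (13) yield
$$e_{k+1}\le8\kappa\eta\,e_k^\beta+\frac{45\kappa}{4g}\,\varepsilon_k^2. \tag{23}$$
Now (21) follows from (17), or from $\varepsilon_0=e_0$ when $k=0$.

For $k\ge1$, (9) and (12) give
$$\rho_{k-1}\le e_{k-1}+\|\mathbf s^{k-1}\|\le e_{k-1}+e_k+\rho_{k-1}/8.$$
Thus $\rho_{k-1}\le3\max\{e_{k-1},e_k\}$. We use (12) if the maximum is $e_k$, and (6) otherwise. This gives
$$\nu_{k-1}\le\|\mathbf r^{k-1}\|\le e_k+9\eta e_{k-1}^\beta.$$
Substitution in (21) proves (22), since $e_k^2\le g^{2-\beta}e_k^\beta$. □

By (22), the numbers $b_k=\max\{e_k,e_{k-1}^2\}$ satisfy $b_{k+1}\le Cb_k^\beta$, and they tend to zero. So Theorem 4.10 contains the R-order theorem of [3], with limit $\mathbf c^*$. It also shows that the bound $e_{k+1}\le Ce_k^\beta$ can fail only directly after a step with $e_k<e_{k-1}^2$.

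We can now state the main result.

**Theorem 4.11.** *Assume i) and ii).*

(a) *Algorithm I converges to $\mathbf c^*$ Q-quadratically, with*
$$e_{k+1}\le\frac{405\,n^3\kappa}{g}\,e_k^2,\qquad k\ge0.$$

(b) *If (20) holds and $\mathbf w^T\mathbf r^k\ge0$ for all $k$, then Algorithm II converges to $\mathbf c^*$ with Q-order at least $\beta$, and*
$$e_{k+1}\le8\kappa\eta\,e_k^\beta+\frac{405\,n^3\kappa}{g}\,e_k^2,\qquad k\ge0.$$

(c) *Suppose that the inner solver only ensures $\|\tilde{\mathbf r}\|\le\eta\rho_k^\beta$, and that the correction (7) is applied. If (20) holds with $2\eta$ in place of $\eta$, then so does the conclusion of* (b).

*Under the standard assumptions, i), ii) and the required form of (20) hold for every $\mathbf c^0$ sufficiently close to $\mathbf c^*$.*

**Proof:** In (a) and (b) we have $\nu_k=0$ for all $k$, so (21) applies. Part (a) is the case $\eta=0$. In (c), induction with Lemmas 4.6 and 4.8 shows that every step is stable and satisfies $\|\mathbf r^k\|\le2\eta\rho_k^\beta$ and $\mathbf w^T\mathbf r^k\ge0$. Hence (b) applies with $2\eta$. The last statement follows from the remarks after condition ii) and from $\beta>1$. □

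Part (a) answers the question left open in [2]. By Remark 3.2, it also shows that Method III of [7] is locally Q-quadratic when the eigenvalues are distinct and the Jacobian at the solution is nonsingular.

The next theorem describes two situations in which Algorithm II needs no correction.

**Theorem 4.12.** *Assume i), ii) and (20), with $\eta>0$.*

(a) *Let $\beta<2$ and $\theta\in(0,1]$. Suppose that at every step either $\mathbf w^T\mathbf r^k\ge0$ or $\|\mathbf r^k\|\ge\theta\eta\rho_k^\beta$. If $e_0$ is below a positive threshold depending on $n,g,\kappa,\eta,\beta,\theta$, then $e_{k+1}\le Ce_k^\beta$ for all $k$. At every step of the second kind we also have $e_{k+1}\ge\frac12\theta\eta(4\kappa)^{-\beta}e_k^\beta$.*

(b) *Suppose that, conditionally on the previous steps, $\mathbf r^k$ is uniformly distributed in the ball (6). Then, almost surely, the Q-order is at least $\beta$ if $\beta<2$, and at least $\alpha$ for every $\alpha<2$ if $\beta=2$.*

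**Proof:** (a) We show by induction that $\varepsilon_k\le6\|\mathbf w\|e_k$. This holds for $k=0$. If $\mathbf w^T\mathbf r^k\ge0$, the inductive step is (17).

Suppose instead that $\|\mathbf r^k\|\ge\theta\eta\rho_k^\beta$. For small $e_0$, (19) and $\beta<2$ give
$$\|\mathbf r^k\|\ge\theta\eta\Big(\frac{e_k}{4\kappa}\Big)^\beta\ge\frac{324n^3e_k^2}{g}\ge2\|\mathbf s^k\|.$$
By (9), $e_{k+1}\ge\frac12\|\mathbf r^k\|\ge\|\mathbf s^k\|$. This proves the lower bound, and (18) completes the induction. The upper bound now follows from (23).

(b) For $k\ge1$ consider the event
$$\|\mathbf r^k+\mathbf s^k\|<\|\mathbf s^k\|/(k+1)^2.$$
The vector $\mathbf s^k$ and the radius $\tau=\eta\rho_k^\beta$ are determined by the previous steps. The event is impossible if $\mathbf s^k=0$ or $\|\mathbf s^k\|>2\tau$. Otherwise, a comparison of volumes bounds its conditional probability by $(2/(k+1)^2)^n\le2/(k+1)^2$.

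By the Borel–Cantelli lemma and (9), almost surely $\|\mathbf s^{k-1}\|\le k^2e_k$ for all large $k$. For these $k$, (18) and (23) give
$$e_{k+1}\le8\kappa\eta e_k^\beta+405n^3\kappa k^4e_k^2/g.$$
Since $e_k\le2^{-k}e_0$, we have $k^4e_k^{2-\alpha}\to0$ for every $\alpha<2$, and the claim follows. □

Part (a) covers any inner solver that starts from $\mathbf c^k$, stops at the first admissible iterate, and never multiplies the residual norm by less than $\theta$ in one inner iteration.

We end this section with higher orders. Reusing a Jacobian is Shamanskii's device [12], and two-step versions for the ISVP appear in [6, 9]. What is new here is the quotient rate.

**Theorem 4.13.** *Fix an integer $d\ge1$. At step $k$, let $l=d\lfloor k/d\rfloor$, compute*
$$\tilde{\mathbf c}=\mathbf c^k-J_l^{-1}(\boldsymbol\sigma^k-\boldsymbol\sigma^*),$$
*and apply (7), (3) and (4). If i) holds and $e_0\le g/(400\kappa^2)$, then $\mathbf c^k\to\mathbf c^*$ and*
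$$e_{(j+1)d}\le\Big(\frac{8000\,n^3\kappa^2}{g}\Big)^d\,e_{jd}^{\,d+1},\qquad j\ge0.$$

**Proof:** Condition ii) holds because $\kappa\ge1$. Suppose that the steps before $k$ are stable. The residual of $\tilde{\mathbf c}$ is
$$\tilde{\mathbf r}=(J_l-J_k)J_l^{-1}(\boldsymbol\sigma^k-\boldsymbol\sigma^*).$$
By (14) and Lemma 4.8,
$$\|\mathbf r^k\|\le\frac2{\sqrt3}\cdot\frac{42\kappa\varepsilon_l}{g}\rho_k\le\frac{50\kappa\varepsilon_l}{g}\rho_k\le\frac{\rho_k}{8\kappa}.$$
Hence all steps are stable, and $\nu_k=0$ for all $k$. By (13), (15) and (17),
$$e_{k+1}\le209\kappa^2\varepsilon_l\varepsilon_k/g\le8000\,n^3\kappa^2e_le_k/g.$$
Apply this inequality for $k=jd,\dots,jd+d-1$. □

Only the matrices $J_{jd}$ have to be formed and factorized in this variant. The other Jacobians enter only through matrix-vector products.

## 5 Examples and Sharpness

We first show that the tolerance (6) alone does not imply a quotient rate. Let $\mathbf u_i^*$ and $\mathbf v_i^*$ be the columns of $U_*$ and $V_*$, and put
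$$\mathcal D=\operatorname{span}\{\mathbf u_i^*\mathbf v_i^{*T}:1\le i\le n\}.$$
If $A_1,\dots,A_n\in\mathcal D$, then all the matrices in (1) are diagonal in the same bases, and the ISVP is locally a linear system. This is the only case that we exclude.

**Theorem 5.1.** *Let the standard assumptions hold, let $1<\beta<2$ and $\eta>0$, and suppose that $A_j\notin\mathcal D$ for some $j\ge1$. For every $\mathbf c^0$ sufficiently close to $\mathbf c^*$ and outside a proper affine subspace, there are admissible residuals such that $\mathbf c^k=\mathbf c^*$ for all odd $k$ and $\mathbf c^k\ne\mathbf c^*$ for all even $k$. In particular, the convergence is not Q-linear.*

**Proof:** For $\mathbf c^0$ near $\mathbf c^*$, Theorem 4.10 applies to every admissible run. If $x_0=0$, then $L(\mathbf c^0-\mathbf c^*)\in\mathcal D$. This confines $\mathbf c^0$ to a proper affine subspace, so we may assume $x_0>0$.

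We construct the run so that, for every even $k$,
$$x_k>0\quad\text{and}\quad\varepsilon_k\le6\|\mathbf w\|e_k. \tag{24}$$
These conditions hold for $k=0$, and they imply $e_k>0$.

Let $T_k=H_k\Sigma_*-\Sigma_*K_k$, which is the off-diagonal part of $W_k$. By (4),
$$U_k^T(Y_{k+1}-Y_k)V_k=(I-\tfrac12H_k)^{-1}\,T_k\,(I+\tfrac12K_k)^{-1}. \tag{25}$$

*Even steps.* By (24), (19) and $\beta<2$, the residual $\mathbf r^k=-\mathbf s^k$ is admissible when $e_0$ is small. By (8) it gives $\mathbf c^{k+1}=\mathbf c^*$, so $W_k=Z_k$. Lemma 4.4 and $x_k>0$ imply $\mathbf s^k\neq0$. Hence (25) gives
$$\|Y_{k+1}-Y_k\|_F\le\|T_k\|_F<\|Z_k-\Sigma_*\|_F=\|A(\mathbf c^*)-Y_k\|_F.$$
Thus $Y_{k+1}\ne A(\mathbf c^*)$, that is, $x_{k+1}>0$.

*Odd steps.* Now $e_k=0$ and $x_k>0$, so $\rho_k=\|\mathbf s^k\|>0$. The conditions $\mathbf w^T\mathbf r^k>0$ and $\|\mathbf r^k\|<\eta\rho_k^\beta$ define a nonempty open set of vectors $\mathbf c^{k+1}$. By (17), each of them gives $\varepsilon_{k+1}\le6\|\mathbf w\|e_{k+1}$. It remains to find one with $x_{k+1}>0$.

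By (16) and the continuity of the products $\mathbf u_i\mathbf v_i^T$ of singular vectors near $\mathbf c^*$, the matrix $U_k^TA_jV_k$ is not diagonal when $e_0$ is small. So the affine map $\mathbf c^{k+1}\mapsto T_k$ is not constant on this open set.

The matrices $H_k$ and $K_k$ depend linearly on $T_k$. The right side of (25) is therefore a fixed smooth function of $T_k$, equal to $T_k+O(\|T_k\|^2)$, and so it is injective near zero. By (15), $\|T_k\|=O(e_0)$. Hence $Y_{k+1}$ takes at least two values on the open set. We choose one that differs from $A(\mathbf c^*)$, which restores (24). □

**Example 5.2.** Let $m=2$, $n=1$, $0<\varphi<\pi/2$ and
$$A(c)=(g+c\cos\varphi,\ c\sin\varphi)^T,\qquad \sigma_1^*=g,\qquad c^*=0.$$
Take $V_k=1$, and let $U_k$ be the rotation through the angle $\theta_k$. Then $e_k=|c^k|$, $J_k=\cos(\varphi-\theta_k)$ and $s^k=g(1-\cos\theta_k)$. The update is
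$$\theta_{k+1}=\theta_k+2\arctan(h_k/2),\qquad h_k=\frac{c^{k+1}}g\sin(\varphi-\theta_k)-\sin\theta_k.$$
Initially $\theta_0=(\sin\varphi+o(1))c^0/g$. An exact step from a small $\theta_k\ne0$ gives
$$c^{k+1}=\frac{g(1-\cos\theta_k)}{\cos(\varphi-\theta_k)}>0,\qquad \theta_{k+1}=(\sin\varphi+O(\theta_k))\frac{c^{k+1}}g. \tag{26}$$
Put $\kappa_*=1/\cos\varphi$, which is the limit of the best $\kappa$ as $c^0\to0$.

*The constant.* By (26), Algorithm I started at a small $c^0\neq0$ satisfies
$$\lim_{k\to\infty}\frac{e_{k+1}}{e_k^2}=\frac{\kappa_*-\kappa_*^{-1}}{2g}.$$
So the exponent $2$ and the factor $\kappa/g$ in Theorem 4.11(a) cannot be improved.

*The radius.* The point $c^0=-2g\cos\varphi$ is a second solution. There $|J_0|=\cos\varphi$ and $e_0=2g/\kappa_*$, and the iteration is stationary. So the radius in ii) is optimal up to a factor of $200$.

*The case $\beta=2$.* Take $g=1$, $\varphi=\pi/4$ and $\eta=1$, which is the tolerance of [3]. If $c^k\neq0$ and $\theta_k=(\sin\varphi+o(1))c^k$, then
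$$s^k=(\tfrac14+o(1))(c^k)^2,\qquad \rho_k^2=(\tfrac12+o(1))(c^k)^2.$$
Thus $r^k=-s^k$ is admissible. It gives $c^{k+1}=0$ and $\theta_{k+1}=\theta_k-2\arctan(\frac12\sin\theta_k)\ne0$. By (26), an exact step then restores the starting situation with $c^{k+2}\ne0$. Alternating these two steps gives an admissible run that is not Q-linear.

## 6 Concluding Remarks

Under the standard assumptions, Chu's method is locally Q-quadratic. The root order $\beta$ in the theorem of Bai and Xu becomes a quotient order as soon as the residuals satisfy $\mathbf w^T\mathbf r^k\ge0$, and it need not do so for arbitrary admissible residuals. These results bound each error in terms of the previous one. We do not claim that the correction reduces the number of iterations, and we report no numerical experiments.

We do not know the best dependence on $n$ in Theorem 4.11. It also remains open whether an uncorrected Krylov inner solver gives Q-order $\beta$ for almost every nearby initial guess, and whether the Ulm-like method [14] and the Cayley-free method [6] have quotient rates equal to their root rates.
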